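# IDEAL WAVELET DENOISING FOR BOUNDED NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators are compared with the ideal wavelet risk of Donoho and Johnstone when the noise is iid, centered and bounded, with variance $\sigma^2$ and unknown law. For the Haar basis, one estimator, given only a bound $M$ on the noise, comes within a factor $CM^2/\sigma^2$ of the best ratio attainable with the law known. This holds for every such law and every dyadic sample size. For the Haar wavelet and for compactly supported Hölder wavelets, the best ratio is $(2/(\sigma^2I)+o(1))\log n$, where $I\le\infty$ is the Fisher information of the noise. It is attained, to first order, by an estimator which knows nothing about the law. Such adaptation fails once tails of the form $\exp(-|x|^{2-o(1)})$ are allowed.

Key words: Wavelets, Ideal risk, Adaptation, Minimax. AMS Classification: Primary 62G08, 62C20.

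## 1 Introduction

Rules for removing noise from a signal are tuned to the law of the noise, and this law is rarely known. For normal noise only a variance has to be estimated. For other noise the best rule may depend on fine features of the law, such as an edge of its support, a jump of its density or an atom. These features have to be read off data which also contain an arbitrary signal, and the signal may imitate them. We ask how much this costs.

We observe
$$X_i=f_i+e_i,\qquad i=1,\dots,n=2^m,$$
where the $e_i$ are iid and centered, with law $\mu$ and variance $\sigma^2>0$. Let $W$ be an orthogonal wavelet transform and let $\theta=Wf$. Following Donoho and Johnstone [11], the risk is compared with the benchmark
$$B_n(\theta,\sigma^2)=\sigma^2+\sum_j\min(\theta_j^2,\sigma^2).$$
Set
$$\Lambda_n(\hat f,\mu)=\sup_{f\in\mathbb R^n}\frac{E\|\hat f-f\|^2}{B_n(\theta,\sigma^2)},\qquad \Lambda_n^*(\mu)=\inf_{\hat f}\Lambda_n(\hat f,\mu).$$
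The infimum is over all estimators, and they are allowed to depend on $\mu$.

For normal noise $\Lambda_n^*\sim2\log n$, and soft thresholding attains this [11]. Averkamp and Houdré [2] carried the question over to other laws. For compactly supported noise they showed that soft thresholding has a ratio of at least $(2-o(1))\log n$. For certain smooth unimodal densities with compact support they showed that no estimator has a ratio $o(\log n)$. They concluded that any improvement on thresholding must rely on particular features of the noise law. In [3] they gave such an improvement over smoothness classes, based on running maxima.

We show that for bounded noise these features need not be known in advance. For the Haar basis and noise in $[-M,M]$, a single estimator depending only on $M$ satisfies
$$\Lambda_n(\hat f,\mu)\le C\,\frac{M^2}{\sigma^2}\,\Lambda_n^*(\mu)\quad\text{for all }\mu\text{ and all }n, \tag{1.1}$$
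with $C$ absolute (Theorem 5.1). The law may be discrete, singular or asymmetric, and it may change with $n$. For the Haar wavelet or any compactly supported Hölder wavelet, and each fixed bounded law,
$$\Lambda_n^*(\mu)=\Big(\frac{2}{\sigma^2I(\mu)}+o(1)\Big)\log n. \tag{1.2}$$
The same expansion holds for a second estimator, which does not even know $M$ (Theorem 6.1). Since $\sigma^2I(\mu)>1$ for every non-normal law, this estimator asymptotically beats soft thresholding for every bounded noise. When $I(\mu)=\infty$, the logarithm is no longer the right order, and (1.1) is then the finer statement. Finally, these results do not extend to the laws with $E\exp|e_1|^\alpha<\infty$ for all $\alpha<2$ (Theorem 7.1).

Wavelet methods for non-normal noise are also studied in [1], [7], [16], and general robust model selection in [4]. These works give thresholds or risk bounds, but do not compare an estimator with $\Lambda_n^*(\mu)$ law by law. For a finite dimensional parameter, adaptation to the Fisher information goes back to Stone [17] and Bickel [5]. Finite sample versions are in [12], [10], [9]. In particular, Compton and Valiant [10] show that the rates available for a known unimodal law cannot in general be matched when the law is unknown. For signals which are sparse in the coordinates of the noise, the cost of an unknown law is studied in [8].

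Several of our tools are borrowed. The score correction comes from [17], [5], the smoothed Fisher information from [17], [12], the sparse two point priors from [11], [2], and the final selection step from Lepski [14]. The main new step is Proposition 5.2. It turns a minimax estimator for one law, about which nothing else is known, into an estimator for all laws within distance $\varepsilon$, at a cost of order $\varepsilon^8$ per observation.

The next section fixes notation and studies a pilot estimator. Lower bounds are obtained in Section 3. Section 4 reduces the noise in the coarse levels. The bound (1.1) is proved in Section 5 and (1.2) in Section 6. Section 7 deals with unbounded noise, and some remarks end the paper.

## 2 The ideal method

Throughout, $W$ is the periodic discrete wavelet transform, carried through all levels, of the Haar wavelet or of a compactly supported Hölder continuous wavelet. We write $Y=WX$ and $z=We$.

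The rows of $W$ are the constant unit vector $w_0$ and, for each $\ell=2,4,\dots,n$, the $n/\ell$ translates of one vector by multiples of $\ell$. We call $\ell=\ell_j$ the *length* of such a row $w_j$. There is a constant $K$, depending only on the wavelet, such that $w_j$ is supported by an arc $S_j$ of at most $K\ell_j$ points and $\|w_j\|_\infty\le K\ell_j^{-1/2}$ (see the proof of Theorem 4.1 in [2]).

For a power of two $N\le n$, let $\Pi_N$ be the projection onto the span of $w_0$ and the rows of length greater than $N$. This span has an orthonormal basis $\phi_1,\dots,\phi_{n/N}$ of scaling vectors. They are translates of each other by multiples of $N$, they obey the above bounds with $\ell=N$, and their sum is a constant vector. For the Haar transform all these arcs are the usual dyadic intervals.

It is convenient to have a benchmark which does not involve $\sigma$. Let
$$b(f)=\sum_j\min(\theta_j^2,1),\qquad R_n(\hat f,\mu)=\sup_f\frac{E\|\hat f-f\|^2}{1+b(f)},\qquad R_n^*(\mu)=\inf_{\hat f}R_n(\hat f,\mu).$$
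If $\sigma\le1$, then
$$R_n(\hat f,\mu)\le\Lambda_n(\hat f,\mu)\le\sigma^{-2}R_n(\hat f,\mu). \tag{2.1}$$
Also $\Lambda_n^*(\mu)\ge1/2$ for bounded $\mu$. Indeed, uniform priors on growing cubes have Bayes risks tending to $n\sigma^2$, while $B_n\le(n+1)\sigma^2$.

We allow randomized estimators, since averaging over the randomization does not increase the risk. Constants $C,c>0$ may change from line to line. Unless otherwise stated, they depend only on the wavelet and on a bound $M$ for the noise.

Soft thresholding $T_\lambda(x)=(|x|-\lambda)_+\mathrm{sgn}(x)$ is 1-Lipschitz and satisfies
$$|T_\lambda(\theta+x)-\theta|\le\min(|\theta|,2\lambda)+(|x|-\lambda)_+,\qquad |T_\lambda(\theta+x)-\theta|\le\lambda+|x|. \tag{2.2}$$
We use three standard inequalities from [6].

- (Hoeffding) If $|e_i|\le M$ and $\|w\|=1$, then $P(|\langle e,w\rangle|>x)\le2e^{-x^2/2M^2}$. Hence $E(|\langle e,w\rangle|-t)_+^2\le4M^2e^{-t^2/2M^2}$.
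- (Bernstein) A sum of independent centered variables bounded by $h$, with total variance $v$, exceeds $\sqrt{2vy}+hy$ in modulus with probability at most $2e^{-y}$.
- (Talagrand) A convex 1-Lipschitz function of independent variables bounded by $h$ exceeds its mean by $x$ with probability at most $e^{-x^2/8h^2}$.

Let $d$ be the quadratic Wasserstein distance. Let $\check f_t=W^TT_t(Y)$, and let $\check\mu_t$ be the empirical law of the residuals $X_i-\check f_{t,i}$.

**Lemma 2.1** *Let $|e_i|\le M$ and $t\ge1$. Outside an event of probability at most $Ce^{-c\sqrt n}$,*
$$\|\check f_t-f\|\le2t\sqrt{b(f)}+2M\sqrt n\,e^{-t^2/4M^2}+n^{1/4},\qquad d(\check\mu_t,\mu)\le n^{-1/2}\|\check f_t-f\|+n^{-1/8}.$$

**Proof:** By (2.2), $\|\check f_t-f\|\le2t\sqrt{b(f)}+\|T_t(We)\|$. The last term is a convex 1-Lipschitz function of $e$, so the first claim follows from the inequalities of Hoeffding and Talagrand.

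The empirical law of $e$ is within $n^{-1/2}\|\check f_t-f\|$ of $\check\mu_t$. Its squared distance to $\mu$ is at most $4M^2\Delta_n$, where $\Delta_n$ is the uniform distance between the distribution functions. Finally $P(\Delta_n>x)\le2e^{-2nx^2}$ by [15]. □

## 3 Lower bounds

Set $I(\mu)=\int q'^2/q$ if $\mu$ has a density $q$ which is absolutely continuous on the whole line, and $I(\mu)=\infty$ otherwise. A shifted noise vector can land where the density is zero or very small. The next lemma shows that this is unlikely on at least one level out of many.

**Lemma 3.1** *Let the noise have a density $q$ with information $I<\infty$. Let $G$ be the uncentered Hardy–Littlewood maximal function of $(\sqrt q)'$, divided by $\sqrt q$. Then $EG(e_1)^2\le CI$.*

*Let $a>0$ and $0<\kappa\le1/2$, and take $J$ different lengths, the smallest being $\ell_0$. For a row $w$ put $L=\prod_iq(e_i)/q(e_i+aw_i)$. For the rows of at least one of these lengths, and all $x>0$,*
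$$P\Big(\log L>\frac{a^2I}{2(1-\kappa)}+x\Big)\le\frac{Ca^2I}{x^2}+\frac{Ca^2}{\kappa^2J}\,E\Big[G(e_1)^2;\ G(e_1)^2>\frac{\kappa^2\ell_0}{K^2a^2}\Big].$$
*The constants depend only on the wavelet.*

**Proof:** The function $u=\sqrt q$ is absolutely continuous and $\int u'^2=I/4$. The first claim is thus the maximal inequality.

Let $Z_i=u(e_i+aw_i)/u(e_i)-1$ and $h_i^2=\|u(\cdot+aw_i)-u\|_2^2\le a^2w_i^2I/4$. Then $EZ_i=-h_i^2/2$ and $EZ_i^2\le h_i^2$. If all $|Z_i|\le\kappa$, then
$$\log L=-2\sum_i\log(1+Z_i)\le\sum_i\Big(-2Z_i+\frac{Z_i^2\,\mathbf 1_{\{|Z_i|\le\kappa\}}}{1-\kappa}\Big).$$
The right side has mean at most $a^2I/(2(1-\kappa))$ and variance at most $9a^2I/4$. Chebyshev's inequality gives the first term of the bound.

Next, $|Z_i|\le a|w_i|G(e_i)$. With $\Gamma=K^2a^2G(e_1)^2/\kappa^2$, a row of length $\ell$ therefore has $P(\max_i|Z_i|>\kappa)\le K\ell\,P(\Gamma>\ell)$. Summed over the powers of two $\ell\ge\ell_0$, these bounds give at most $2K\,E[\Gamma;\Gamma>\ell_0]$. One of the $J$ terms is at most this sum divided by $J$. □

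**Theorem 3.2** *(i) If $I(\mu)<\infty$, then $\displaystyle\liminf_{n\to\infty}\frac{\Lambda_n^*(\mu)}{\log n}\ge\frac2{\sigma^2I(\mu)}$.*

*(ii) For the Haar transform there are absolute constants $c,\delta_0>0$ such that, for every $\mu$ and $n^{-1/2}\le\delta\le\delta_0$,*
$$R_n^*(\mu)+1\ge\frac{c\log(1/\delta)}{I(\mu*N(0,\delta^2))}.$$

**Proof:** Take rows of one length with disjoint supports. Let their coefficients be independent, equal to $a$ with probability $p$ and to $0$ otherwise, and let all other coefficients vanish. The posterior factorizes. Keeping only the contribution of the value $a$, the Bayes risk per row is at least
$$p\,a^2\,E\big(1+pL/(1-p)\big)^{-2}. \tag{3.1}$$

(i) Fix a small $\kappa$. Apply Lemma 3.1 to the lengths between $n^\kappa$ and $n^{2\kappa}$, with $a^2=2(1-\kappa)(1-4\kappa)\log n/I(\mu)$ and $x=(\kappa/2)\log n$. The bound of the lemma tends to $0$. Thus, for $p=n^{3\kappa-1}$, $pL\to0$ in probability.

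At the chosen length there are $k\ge cn^{1-2\kappa}$ rows with disjoint supports, so $pk\to\infty$. The Bayes risk is at least $(1-o(1))pka^2$, while the prior mean of $B_n$ is at most $\sigma^2(1+pk)$. Now let $\kappa\to0$.

(ii) Let $I=I(\mu*N(0,\delta^2))$. Apply the lemma to this smoothed law and to all lengths up to $1/\delta$, with $\kappa=1/2$, $x=\frac12\log(1/\delta)$ and $a^2=c_1\log(1/\delta)/I$. For $c_1$ small it gives a length $\ell$ with $P(L\le1/\delta)\ge1/2$.

Draw $f_0$ as above on all rows of this length, with $p=\delta^2\ell\le\delta$. By (3.1), estimating $f_0$ in the smoothed noise has Bayes risk at least $n\delta^2a^2/32$.

Now let the signal be $f=f_0+g$, where the $g_i$ are iid $N(0,\delta^2)$, and let the noise have law $\mu$. Then $1+Eb(f)\le3n\delta^2$. Hence every estimator satisfies
$$n\delta^2a^2/32\le E\|\hat f-f_0\|^2\le6n\delta^2R_n(\hat f,\mu)+2n\delta^2.\qquad\square$$

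## 4 The coarse levels

For non-normal noise, the fine details of the data carry information about the noise in the coarse coefficients. For a $C^2$ function $\chi$ which is bounded together with its first two derivatives, put
$$\beta=E\chi'(e_1),\qquad\psi(x)=(1-\beta)x+\chi(x),\qquad V(\chi,\mu)=\mathrm{Var}\,\psi(e_1).$$
Note that $E\psi'(e_1)=1$. Huber's theorem [13, Section 4.4] states that $I(\mu)=\sup(E\psi'(e_1))^2/E\psi(e_1)^2$, the supremum being over compactly supported $C^1$ functions. For bounded $\mu$ it follows that
$$\inf_\chi V(\chi,\mu)=1/I(\mu). \tag{4.1}$$
Moreover, if $\mu$ lives on $[-M,M]$ and $|\chi'|,|\chi''|\le D$ with $D\ge1$, coupling gives
$$\big|V(\chi,\mu)^{1/2}-V(\chi,\mu')^{1/2}\big|\le CD\,d(\mu,\mu'). \tag{4.2}$$

Fix a power of two $N\le n$ and let $H=N^{1/8}$. Write $[x]$ for $x$ truncated to $[-H,H]$, and let $\omega(y)=\min(1,(2-y/H)_+)$. Let $\mathcal J_l$ index the rows of length at most $N$ whose arcs meet the arc of $\phi_l$. With $\chi$ acting coordinatewise, define
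$$U_l=\langle\chi(X-\Pi_NX),\phi_l\rangle,\qquad\tau_l=[U_l]\,\omega\big(\max_{j\in\mathcal J_l}|Y_j|\big),\qquad\tilde Y_j=Y_j+\sum_l\tau_l\langle w_j,\phi_l\rangle.$$
A superscript $0$ marks the same quantities computed with $f=0$. Put $\zeta_l=\langle e,\phi_l\rangle+\tau_l^0$ and $\rho_l=\tau_l-\tau_l^0$. For $\ell_j>N$,
$$\tilde Y_j=\theta_j+\xi_j+\sum_l\rho_l\langle w_j,\phi_l\rangle,\qquad\xi_j=\sum_l\zeta_l\langle w_j,\phi_l\rangle. \tag{4.3}$$
The squares of the last terms in $\tilde Y_j$ add up, over $j$, to at most $\sum_l\rho_l^2$.

**Proposition 4.1** *Let $|e_i|\le M$, and let $N\ge N_0$, where $N_0$ depends only on $M$ and the wavelet. Assume that*
$$|\chi|,|\chi'|,|\chi''|\le N^{1/32},\qquad|E\chi(e_1)|\le N^{-1/2},\qquad V(\chi,\mu)\le V, \tag{4.4}$$
*with $V\le M^2+2$. Then $\sum_lE\rho_l^2\le Cb(f)$. Moreover, if $u\ge1$, $\ell_j\ge N^3u$ and $\lambda=(\sqrt{2V}+N^{-1/20})\sqrt u$, then*
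$$E\xi_j^2\le C,\qquad E(|\xi_j|-\lambda)_+^2\le Ce^{-u}.$$

**Proof:** Let $D=N^{1/32}$ and $p=\Pi_Ne$. On the arc of $\phi_l$, the vector $p$ is a combination of boundedly many $\phi_{l'}$, whose coefficients $\langle e,\phi_{l'}\rangle$ have bounded moments. So the norm $\|p\|_l$ of $p$ on this arc has bounded moments.

By Taylor's formula,
$$U_l^0=\langle\chi(e),\phi_l\rangle-\langle\chi'(e)p,\phi_l\rangle+O(DN^{-1/2}\|p\|_l^2).$$
Here $\langle p,\phi_l\rangle=\langle e,\phi_l\rangle$, and each $\langle(\chi'(e)-\beta)\phi_{l'},\phi_l\rangle$ has $L^4$ norm $O(DN^{-1/2})$. Thus $U_l^0$ differs from $\langle\psi(e)-e,\phi_l\rangle$ by $O(DN^{-1/2})$ in $L^2$. The latter variable has $L^2$ norm at most $C$ and $L^4$ norm at most $CD$. In particular $E(U_l^0)^2\le C$.

Since $(|x|-H)_+\le x^2/H$, truncation changes $U_l^0$ by $O(D^2/H)$ in $L^2$. The factor $\omega^0$ differs from $1$ with probability at most $CNe^{-H^2/2M^2}$. Altogether,
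$$\zeta_l=\langle\psi(e),\phi_l\rangle+\eta_l,\qquad E\eta_l^2\le CN^{-1/8},\qquad|\eta_l|\le CD\sqrt N.$$

The $\eta_l$ all have the same mean, and $\sum_l\langle w_j,\phi_l\rangle=0$. Hence
$$\xi_j=\langle\psi(e)-E\psi(e_1),w_j\rangle+\sum_l(\eta_l-E\eta_l)\langle w_j,\phi_l\rangle.$$
Each $\eta_l$ depends only on the noise within distance $CN$ of the arc of $\phi_l$. So the second sum splits into boundedly many sums of independent variables. Since $|\langle w_j,\phi_l\rangle|\le C(N/\ell_j)^{1/2}$, all summands in the last display are bounded by $CDN\ell_j^{-1/2}\le CN^{-1/16}u^{-1/2}$. By Bernstein's inequality, outside an event of probability $Ce^{-y}$,
$$|\xi_j|\le\sqrt{2Vy}+CN^{-1/16}\big(\sqrt y+y/\sqrt u\big).$$
For $y=u+x$ and $N\ge N_0$, this is at most $\lambda+C(\sqrt x+x)$. Integration gives the bound on $E(|\xi_j|-\lambda)_+^2$, and $E\xi_j^2\le C$ is clear from the decomposition.

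We turn to $\rho_l$. Let $b_l=\sum_{j\in\mathcal J_l}\min(\theta_j^2,1)$ and $m_l=\max_{j\in\mathcal J_l}|\theta_j|$. As $\sum_lb_l\le Cb(f)$, it suffices to show that $E\rho_l^2\le Cb_l$. Write
$$\rho_l=[U_l^0]\,(\omega-\omega^0)+([U_l]-[U_l^0])\,\omega.$$
The first term is bounded by $m_l$ and by $|U_l^0|$, so its second moment is at most $Cb_l$. If $m_l>3H$, the second term has second moment at most $8H^2e^{-H^2/2M^2}\le Cb_l$.

Assume now that $m_l\le3H$. Let $g=f-\Pi_Nf$ and $\gamma=\|g\|_l^2\le9H^2b_l$. Since $\langle g,\phi_l\rangle=0$, Taylor's formula gives
$$U_l-U_l^0=\langle(\chi'(e)-\beta)g,\phi_l\rangle+O\big(DN^{-1/2}(\|p\|_l\sqrt\gamma+\gamma)\big).$$
Therefore
$$E([U_l]-[U_l^0])^2\le C\min\big(H^2,\,D^2(\gamma+\gamma^2)/N\big)\le CHDN^{-1/2}\gamma\le Cb_l,$$
because $H^3D\le\sqrt N$. □

## 5 Arbitrary bounded distributions

In this section $W$ is the Haar transform and $\mathcal P$ is the set of all centered laws on $[-1,1]$. All constants are absolute. The bound (1.1) follows from the next theorem by scaling.

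**Theorem 5.1** *For every $n$ there is an estimator $\hat f$ such that, for all $\mu\in\mathcal P$,*
$$R_n(\hat f,\mu)\le C\,(R_n^*(\mu)+1).$$
*In particular, $\Lambda_n(\hat f,\mu)\le C\sigma^{-2}\Lambda_n^*(\mu)$ for all $\mu\in\mathcal P$ with variance $\sigma^2>0$.*

If $b(f)\le k$, then Lemma 2.1 determines $\mu$ only up to an error $\varepsilon$ of order $(k/n)^{1/4}$. A cost of $\varepsilon^2$ per observation would far exceed the benchmark, so a higher power is needed.

**Proposition 5.2** *Let $\mu'\in\mathcal P$, $R=R_n^*(\mu')+1$ and $\varepsilon\ge1/n$. There is an estimator $\hat f$ such that, for all $\mu\in\mathcal P$ with $d(\mu,\mu')\le\varepsilon$, all $f$ and all $x>0$,*
$$E\|\hat f-f\|^2\le C_0R\,(1+b(f)+n\varepsilon^8),$$
$$P\big(\|\hat f-f\|^2>C_0R\,(1+b(f)+n\varepsilon^8)+x\big)\le Ce^{-c\varepsilon x}.$$

If $\varepsilon$ exceeds a small absolute constant, $\hat f=X$ will do. So let $\varepsilon$ be small, and let $N$ be the largest power of two not exceeding $\varepsilon^{-1/20}$. In the two lemmas below, $d(\mu,\mu')\le\varepsilon$ and the estimators do not depend on $\mu$.

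For a vector $v$ of dyadic length, let $a(v)$ be its coefficient on the constant unit vector. Let $b^\circ(v)$ be the sum of $\min(\theta^2,1)$ over its other Haar coefficients $\theta$, and let $\|v\|_\circ^2=\|v\|^2-a(v)^2$.

**Lemma 5.3** *For each power of two $h$ with $2\le h\le N^6$, there are randomized estimators $\Phi_h$ and $\Psi_h$ on $\mathbb R^h$, with loss at most $16h$, such that for all $v$*
$$E\|\Phi_h(v+e)-v\|^2\le CR\,(b^\circ(v)+1),\qquad E\|\Psi_h(v+e)-v\|^2\le CR\,(b^\circ(v)+a(v)^2+1/N).$$

**Proof:** Let $k(v)$ denote either $b^\circ(v)+1$ or $b^\circ(v)+a(v)^2$. In both cases, if $f\in\mathbb R^n$ is a concatenation of vectors $v_i\in\mathbb R^h$, then $b(f)\le\sum_ik(v_i)$.

Let $\nu$ be uniform on $[-N^{-4},N^{-4}]$. Draw the $v_i$ independently from a finitely supported prior, and let $g$ have iid coordinates of law $\nu$. Take an estimator with $R_n(\hat f,\mu')\le R$, and apply it to the signal $f+g$ in noise of law $\mu'$. Since $b(f+g)\le2b(f)+2\|g\|^2$,
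$$E\|\hat f-f\|^2\le2R\big(1+2(n/h)Ek(v_1)+2nN^{-8}\big)+2nN^{-8}.$$
The left side is also the risk of an estimator of $f$ in noise of law $\mu'*\nu$. In that problem the Bayes risk is additive over the $n/h$ pieces. As $h/n\le1/N$ and $hN^{-8}\le1/N$, the Bayes risk for one piece is at most $8R\,(Ek(v_1)+1/N)$.

Bayes rules have the form $x-u(x)$, with $u$ taking values in $[-2,2]^h$. These functions $u$ form a convex weak\* compact subset of $L^\infty$. The noise has a density, so the risk at each $v$ is convex and weak\* lower semicontinuous in $u$. By the minimax theorem on finite sets of $v$, and then by compactness, one $u$ has risk at most $8R\,(k(v)+1/N)$ at every $v$.

Our estimator adds independent noise of law $\nu$ to the data and then applies this rule. Its loss is at most $16h$. The laws $\mu*\nu$ and $\mu'*\nu$ are within $\varepsilon N^4/2$ in total variation. Replacing $\mu'$ by $\mu$ thus changes the risk by at most $8h^2\varepsilon N^4\le1/N$. □

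The term $1/N$ is still much too large. We shall raise it to a high power by repeating a test on independent subsamples. A *block* is a dyadic interval of $N^6$ points, and a row is *fine* if its length is at most $N^4$.

**Lemma 5.4** *The fine coefficients inside a block can be estimated from the observations in this block, with loss at most $CN^6$ and risk at most $CR\,(b^\circ+N^{-200})$. Here $b^\circ$ is computed for the restriction of $f$ to the block.*

**Proof:** Restrict everything to the block. Let $r=256$. For $p=0,\dots,r-1$, let $X^{(p)}$ and $f^{(p)}$ be the subsequences with indices congruent to $p$ modulo $r$. Let $\hat y$ be the mean of $X^{(1)}$.

Draw $\ell$ uniformly among the powers of two in $[N^4,N^5]$, and cut the block into windows $J$ of $\ell$ points. We say that there is an *alarm* if, for some window $J$,
$$\big\|\Psi_{\ell/r}(X_J^{(p)}-\hat y)\big\|_\circ^2>R\quad\text{for all }p=2,\dots,r-1.$$
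All randomizations are independent. Let $\lambda_0=30\sqrt{\log N}$. The estimate consists of the fine coefficients of the following vector.

1. If $\max X-\min X>4$, or $|Y_j|>\lambda_0$ for some row inside the block, take $\Phi_{N^6}(X)$.
2. Otherwise, if there is an alarm, take $\Phi_{N^6/r}(X^{(0)})$ with each entry repeated $r$ times.
3. Otherwise take $0$.

If the oscillation of $f$ exceeds $6$, case 1 always occurs and Lemma 5.3 gives the result, since then $b^\circ\ge1$. So assume that the oscillation is at most $6$. The loss is then at most $CN^6$ in every case.

Let $y$ be the mean of $f$. Let $\Delta$ be the part of $f$ carried by the rows of length at most $r$; then $\|\Delta\|^2\le Cb^\circ$. The vector $f^{(p)}-\Delta^{(p)}$ does not depend on $p$, and its nonconstant Haar coefficients are the $\theta_j/\sqrt r$ with $\ell_j>r$. Hence, for a window or for the whole block,
$$b^\circ(f_J^{(p)})\le2b^\circ(f_J)+2\|\Delta_J\|^2. \tag{5.1}$$
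It follows that the vector of case 2, computed whether or not this case occurs, has risk at most $CR\,(b^\circ+1)$. It is independent of the alarm. Finally, $Z=(N^6/r)^{1/2}(\hat y-y)$ is the sum of a constant of modulus at most $\|\Delta\|$ and of a variable obeying Hoeffding's inequality.

*Suppose first that $b^\circ<1$.* Then $\|f-y\|^2=b^\circ$, and the range of $X$ is less than $4$. So case 1 has probability at most $2N^6e^{-(\lambda_0-1)^2/2}\le N^{-300}$. Case 3 costs at most $b^\circ$.

For case 2, let $\gamma_J=\|f_J-y\|^2<1$, and note that $\|f_J^{(p)}-\hat y\|^2\le2\gamma_J+2Z^2/N$. Given $\ell$ and $X^{(1)}$, the $r-2$ tests in a window are independent. By Lemma 5.3 and Markov's inequality, each of them fires with probability at most $C(\gamma_J+(1+Z^2)/N)$. There are at most $N^2$ windows and $Z$ has bounded moments, so
$$P(\text{alarm})\le C\,E\sum_J\big(\gamma_J^{r-2}+N^{-(r-2)}\big)\le C(b^\circ+N^{-200}).$$
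By independence, case 2 contributes at most $CR\,(b^\circ+N^{-200})$ to the risk.

*Suppose now that $b^\circ\ge1$.* Cases 1 and 2 contribute at most $CRb^\circ$. If some $|\theta_j|>2\lambda_0$, case 3 has probability at most $2e^{-\lambda_0^2/2}$ and is negligible. So assume that all $|\theta_j|\le2\lambda_0$.

The coefficients with $|\theta_j|\le1$ or $\ell_j\le r$ cost at most $Cb^\circ$ in case 3. Let $\mathcal T$ be the tree of the dyadic intervals of at least $N^4$ points which contain the support of a fine row with $|\theta_j|>1$. It has at most $b^\circ$ nodes on each level, and at most $b^\circ$ branching nodes.

If there is no alarm, then in each window some test does not fire. Therefore
$$\sum_{S_j\subset J,\ \ell_j>r}\theta_j^2\le C\Big(R+\|\Delta_J\|^2+\sum_{p\ge2}\big\|\Psi_{\ell/r}(X_J^{(p)}-\hat y)-(f_J^{(p)}-\hat y)\big\|^2\Big).$$
Put $a_J=a(f_J-y)$. Then
$$|a(f_J^{(p)}-\hat y)|\le|a_J|+\|\Delta_J\|+(\ell/N^6)^{1/2}|Z|.$$
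Sum over the windows which belong to $\mathcal T$, and use Lemma 5.3, (5.1) and $EZ^2\le Cb^\circ$. Averaging over $\ell$, case 3 contributes at most
$$CR\Big(b^\circ+\frac1{\log N}\sum_{J\in\mathcal T}a_J^2\Big).$$

It remains to bound the last sum, which we call $\Sigma$. Let $\theta_J$ be the coefficient of the Haar row with support $J$. At the root $a_J=0$. For the two halves $J'$ of $J$ we have $a_{J'}=(a_J\pm\theta_J)/\sqrt2$, and so
$$a_{J'}^2\le\tfrac34a_J^2+\tfrac32\theta_J^2.$$
By induction $a_J^2\le24\lambda_0^2$ for all $J$. Now sum the last display over the edges of $\mathcal T$. Only the branching nodes occur twice on the right, and $\sum\theta_J^2\le4\lambda_0^2b^\circ$. Hence
$$\Sigma\le\tfrac34\Sigma+18\lambda_0^2b^\circ+12\lambda_0^2b^\circ.$$
Thus $\Sigma\le Cb^\circ\log N$. □

**Proof of Proposition 5.2:** The fine coefficients are estimated block by block, using Lemma 5.4. The total risk is at most $CR\,(b(f)+n\varepsilon^8)$. The constant row is estimated by $Y_0$.

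For the remaining rows we construct a function $\chi$. Let $\delta=N^{-1/200}$. Let $q$ be the density of $\mu'*N(0,\delta^2)$, and $I\ge1/2$ its information. Put
$$\psi(x)=-I^{-1}E\big[(q'/q)(x+\delta g)\big],\qquad g\sim N(0,1).$$
Under $\mu'$ we have $E\psi=0$, $E\psi'=1$ and $E\psi^2\le1/I$. Since $|q'(x)/q(x)|\le(|x|+1)/\delta^2$, the function $\psi$ and its first two derivatives are $O(\delta^{-4})$ on $[-2,2]$.

Let $\chi$ be $\psi(x)-x$ times a fixed smooth cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Then $\int\chi\,d\mu'=0$ and $V(\chi,\mu')\le1/I$. By (4.2), condition (4.4) holds for $\mu$ with $V=1/I+N^{-1/10}\le3$.

Take $u=8\log(1/\varepsilon)\le N$, and let $\lambda$ be as in Proposition 4.1. Estimate $\theta_j$ by $T_\lambda(\tilde Y_j)$ when $\ell_j>N^4$. Since $u\le C\log(1/\delta)$, Theorem 3.2 (ii) gives $\lambda^2\le CR$. By (2.2) and (4.3), the loss on these rows is at most
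$$C\Big(Rb(f)+F^2+\sum_l\rho_l^2\Big),\qquad F^2=\sum_{\ell_j>N^4}(|\xi_j|-\lambda)_+^2.$$
Proposition 4.1 gives $EF^2\le Cn\varepsilon^8$ and $\sum_lE\rho_l^2\le Cb(f)$. This proves the risk bound.

For the Haar transform the losses of the blocks are independent, and so are the $\rho_l^2$. All of them are bounded by $CN^6\le C/\varepsilon$. By Bernstein's inequality, each of the two sums exceeds twice its mean by $x$ with probability at most $Ce^{-c\varepsilon x}$. Next, $F$ is a convex 1-Lipschitz function of the $\zeta_l$, which are independent and bounded by $2\sqrt N$. So Talagrand's inequality applies to $F$, and Hoeffding's inequality applies to $z_0$. This proves the probability bound. □

**Proof of Theorem 5.1:** We treat signals $f=(f',f'')$ of length $2n$, and estimate $f''$ with the help of the first half of the data. The other half is treated symmetrically. Note that $k^*=\max(b(f'),b(f''))\le b(f)+1$. Padding a signal with zeros and simulating the missing noise shows that $R_n^*(\mu)\le2R_{2n}^*(\mu)$.

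Let $k$ run through the powers of two in $[\sqrt n,n]$, the smallest being $k_0$. Apply Lemma 2.1 to the first half with $t=(n/k)^{1/4}$. If $k\ge k^*$, the residual law is within $\varepsilon_k=C(k/n)^{1/4}$ of $\mu$, outside an event of probability $Ce^{-c\sqrt n}$.

Replace the residual law by its nearest point in a fixed finite $\varepsilon_k$-net of $\mathcal P$. Among the laws in $\mathcal P$ within $3\varepsilon_k$ of this point, choose $\mu_k$ minimizing $R_n^*$ up to an error of $1$. For $k\ge k^*$, and outside the exceptional event, $\mu$ is one of the competitors. Hence
$$d(\mu_k,\mu)\le6\varepsilon_k,\qquad R_k:=R_n^*(\mu_k)+1\le R_n^*(\mu)+2.$$

Let $\hat f_k$ be the estimator of Proposition 5.2 for $\mu_k$ and $6\varepsilon_k$, applied to the second half. Let $\mathcal B_k$ be the closed ball with center $\hat f_k$ and squared radius
$$C_0R_k\big(1+k+n(6\varepsilon_k)^8\big)+k.$$
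As $n\varepsilon_k^8=Ck^2/n$, this is at most $CR_kk$. The two halves are independent. So, outside an event of probability $Ce^{-cn^{1/4}}$, the bounds on $\mu_k$ hold and $f''\in\mathcal B_k$, simultaneously for all $k\ge k^*$.

Take the least $\hat k$ for which $\bigcap_{k\ge\hat k}\mathcal B_k$ is not empty. Project $\hat f_{k_0}$ onto this convex set, and then onto the cube of half-width $1$ centered at the data. The cube contains $f''$. Thus the last projection does not increase the loss and bounds it by $4n$, and the exceptional event contributes $O(1)$ to the risk.

Outside this event there are two cases. If $k^*>k_0$, take $k\in[k^*,2k^*)$. Then $\hat k\le k$, and both $f''$ and the first projection lie in $\mathcal B_k$. So the loss is at most $C(R_n^*(\mu)+1)k^*$.

If $k^*\le k_0$, then $\hat k=k_0$ and the convex set contains $f''$. The loss is then at most that of $\hat f_{k_0}$. Since $n\varepsilon_{k_0}^8\le C$, Proposition 5.2 bounds its expectation by $C(R_n^*(\mu)+1)(1+k^*)$.

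This proves the first claim. The second follows from (2.1) and $\Lambda_n^*\ge1/2$. □

## 6 The exact constant

We return to the general transforms of Section 2.

**Theorem 6.1** *There is a sequence of estimators $\hat f$, depending only on the wavelet, such that for every centered law $\mu$ with compact support and variance $\sigma^2>0$,*
$$\lim_{n\to\infty}\frac{\Lambda_n(\hat f,\mu)}{\log n}=\lim_{n\to\infty}\frac{\Lambda_n^*(\mu)}{\log n}=\frac2{\sigma^2I(\mu)},$$
*where the right side is $0$ if $I(\mu)=\infty$.*

**Proof:** By Theorem 3.2 (i), only the upper bound for $\hat f$ is needed. Let $\mu$ live on $[-M,M]$. Here constants may depend on $\mu$, and $n$ is large. Put
$$t=(\log n)^{1/3},\qquad s=e^{-\sqrt{\log n}},\qquad\nu=(\log n)^{2/3},\qquad\pi=(\log n)^{-1/10}.$$

*Reduction to sparse signals.* We construct an estimator $\tilde f$ below. Then $\hat f$ is its projection onto the ball with center $\check f_t$ and radius $3t\sqrt{ns}$.

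If $b(f)>ns$, then (2.2) and Hoeffding's inequality give
$$E\|\hat f-f\|^2\le18t^2ns+2E\|\check f_t-f\|^2\le Ct^2b(f)=o(\log n)B_n.$$
So let $b(f)\le ns$. The loss of $\hat f$ never exceeds $Ct^2n$, and events of probability $O(n^{-2})$ can be ignored. By Lemma 2.1 we may then assume that $f$ lies in the ball and that $d(\check\mu_t,\mu)<s^{1/3}$. It now suffices to bound $\|\tilde f-f\|$.

*Choice of the parameters.* Fix a countable family of $C^2$ functions, each bounded together with its first two derivatives. Take it closed under the addition of rational constants, and dense in $C^1$ of every compact interval. Enumerate the tuples $\alpha=(N,\chi,V,x_-,x_+)$, where $N$ is a power of two, $\chi$ is in the family, and $V>0$ and $x_\pm$ are rational. Write $\delta=N^{-2}$.

At sample size $n$ we use only those of the first $\log\log n$ tuples which have $N\le\log\log n$. Call $\alpha$ *admissible* for a law $\mu'$ if (4.4) holds under $\mu'$ and
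$$\mu'([x_-,x_+]^c)\le s^{1/4},\qquad\mu'((-\infty,x_-+\delta])\ge\pi,\qquad\mu'([x_+-\delta,\infty))\ge\pi.$$
Consider the tuples which are admissible for every law at distance less than $s^{1/3}$ from $\check\mu_t$. Among them, select the first one minimizing $\sqrt{2V}+N^{-1/20}$. If there is none, let $\tilde f=\check f_t$.

Given $\kappa>0$, (4.1) provides a fixed tuple with $\sqrt{2V}+N^{-1/20}<\sqrt{2/I(\mu)}+\kappa$ and with strict inequalities in (4.4). We may take $x_\pm$ outside the convex hull of the support of $\mu$, at distance less than $\delta$ from its ends. For large $n$, this tuple is admissible for all laws within $2s^{1/3}$ of $\mu$.

The selected tuple is therefore admissible for $\mu$, and it has $\sqrt{2V}+N^{-1/20}<\sqrt{2/I(\mu)}+\kappa$. As $V\ge1/I(\mu)$, it also has $N^{-1/20}<\kappa$. For small $\kappa$, Proposition 4.1 applies to every tuple with these three properties. We call such tuples *good*. Goodness does not depend on the data.

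*The estimator for a tuple.* Estimate $\theta_0$ by $Y_0$. For $\ell_j\ge N^3\log n$, use $T_\lambda(\tilde Y_j)$ with $\lambda=(\sqrt{2V}+N^{-1/20})\sqrt{\log n}$.

For the remaining rows, let $m_0$ be the power of two in $[\log^2n,2\log^2n)$, and let $\tilde X=X-\Pi_{m_0}X$. Call a point $i$ *outlying* if $\tilde X_i\notin[x_--2\delta,x_++2\delta]$. Call row $j$ *active* if the sum of $1+\tilde X_i^2$ over the outlying points of $S_j$ is at least $\nu$. Estimate $\theta_j$ by $T_t(Y_j)$ for active rows, and by $0$ otherwise.

We may assume that two more events hold, for all good tuples at once. First, $\|\Pi_{m_0}e\|_\infty\le\delta$. This follows from Hoeffding's inequality, because the diagonal of $\Pi_{m_0}$ is $O(1/m_0)$. Second, no arc of $Km_0$ points contains more than $(\log n)^{0.6}$ noise values outside $[x_-,x_+]$. For one tuple this fails with probability at most $n(Km_0s^{1/4})^{(\log n)^{0.6}}\le n^{-3}$.

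*The error for a good tuple.* Call $\theta_j$ *large* if $|\theta_j|>\sigma$. There are at most $B_n/\sigma^2$ large coefficients, and the other ones satisfy $\sum\theta_j^2\le B_n$.

Consider first the rows with $\ell_j\ge N^3\log n$. By (2.2), (4.3) and Proposition 4.1 with $u=\log n$, the error is at most $\lambda$ on each large coefficient, plus a vector of mean square $O(B_n)$.

For the remaining rows put $g=f-\Pi_{m_0}f$, so that $\theta_j=\langle g,w_j\rangle$ and $\tilde X=g+e-\Pi_{m_0}e$. A coefficient which is not large has error at most $|\theta_j|+(|z_j|-t)_+\mathbf 1_{\{j\text{ active}\}}$.

If $|g_i|\le\delta$ throughout $S_j$, then every outlying point of $S_j$ has $e_i\notin[x_-,x_+]$ and $|\tilde X_i|\le M+2$. So row $j$ is not active. If $|g_i|>\delta$, the Cauchy–Schwarz inequality shows that the rows of length at most $m_0$ through $i$ contribute at least $\delta^2$ to $b(f)$. There are thus at most $Km_0b(f)/\delta^2$ such points $i$. Only a deterministic set of at most $(\log n)^3b(f)$ rows can therefore be active. Each of them has $E(|z_j|-t)_+^2\le Ce^{-ct^2}$, so the total is $O(B_n)$.

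A large coefficient has error at most $t+|z_j|+|\theta_j|\mathbf 1_{\{j\text{ inactive}\}}$. Let $G_j=\{i\in S_j:|g_i|>4\delta\}$. Let $Q_j$ count the $i\in G_j$ for which either $g_i>0$ and $e_i\ge x_+-\delta$, or $g_i<0$ and $e_i\le x_-+\delta$. All these points are outlying, so $Q_j<\nu$ if row $j$ is inactive.

Admissibility gives $x_+\le M+1$ and $x_-\ge-M-1$. Hence $|g_i|\le C$ at points which are not outlying. For an inactive row, it follows that $\sum_{i\in G_j}g_i^2\le C(|G_j|+\nu)$. Since $\theta_j^2\le\sum_{i\in S_j}g_i^2$ and $|S_j|\le KN^3\log n$,
$$|\theta_j|\mathbf 1_{\{j\text{ inactive}\}}\le CN^{-1/2}\sqrt{\log n}+C\sqrt{|G_j|+\nu}\;\mathbf 1_{\{Q_j<\nu\}}.$$
Now $Q_j$ is stochastically larger than a binomial variable with parameters $|G_j|$ and $\pi$. If $|G_j|\ge2\nu/\pi$, then $P(Q_j<\nu)\le e^{-\nu/4}$. So the last term has second moment at most $C\nu/\pi+Cm_0e^{-\nu/4}\le C(\log n)^{4/5}$.

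To sum up, outside the ignored events, the estimator of each good tuple $\alpha$ has an error of norm at most
$$\big(\sqrt{2/I(\mu)}+C\kappa\big)\sqrt{\log n\;B_n/\sigma^2}+Z_\alpha,\qquad EZ_\alpha^2\le C(\log n)^{4/5}B_n.$$
Let $\tilde f$ be the estimator of the selected tuple. There are at most $\log\log n$ tuples, so $E\max_\alpha Z_\alpha^2=o(\log n)B_n$, uniformly in $f$. Letting $\kappa\to0$ finishes the proof. □

**Remark 6.2** For bounded noise, Theorem 6.1 shows that the logarithmic factor is unavoidable exactly when $I(\mu)<\infty$. The smoothness and unimodality assumptions of Theorem 5.1 in [2] are not needed.

## 7 Unbounded distributions

Let $\mathcal L$ be the class of symmetric laws with $E\exp|e_1|^\alpha<\infty$ for all $\alpha<2$. For a known law in $\mathcal L$ the picture is almost the normal one. Indeed, for $1<\alpha<2$ we have $Ee^{ye_1}\le\exp\big(C(y^2+|y|^{\alpha/(\alpha-1)})\big)$, and the same bound follows for every $z_j$. Soft thresholding at $C(\log n)^{1/\alpha}$ then gives $\Lambda_n^*(\mu)\le C(\log n)^{2/\alpha}$, with $C$ depending on $\mu$ and $\alpha$. For an unknown law the situation is quite different.

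**Theorem 7.1** *Let $W$ be as in Section 2. Let $\hat f$ be a sequence of estimators with $\Lambda_n(\hat f,\mu)=O(\log n)$ for every bounded symmetric $\mu$ of positive variance. Then there is a $\mu\in\mathcal L$ such that*
$$\limsup_{n\to\infty}\frac{\log\Lambda_n(\hat f,\mu)}{\log n}\ge1.$$
*In particular, no sequence of estimators satisfies $\Lambda_n(\hat f,\mu)=O(\Lambda_n^*(\mu))$ for all $\mu\in\mathcal L$ of positive variance.*

**Proof:** We construct bounded laws $\mu_k$ inductively. Let $\mu_1$ be the law of a random sign, and let $n_1=A_1=1$.

For $k\ge2$ and large $n$, put $A=\sqrt{\log n}\,\log\log n$ and $p=n^{-1/k}$. Let $g$ have iid symmetric coordinates, equal to $\pm A$ with total probability $p$ and to $0$ otherwise. A nonzero coordinate meets $O(\log A)$ rows of length at most $A^2$. There are $O(n/A^2)$ other rows, and each of their coefficients has mean square $pA^2$. Thus $Eb(g)\le Cnp\log A$.

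Use $g$ as the signal, with noise of law $\mu_{k-1}$. By assumption,
$$E\|\hat f-g\|^2=O(np\log A\,\log n)=o(npA^2).$$
On the other hand, $\|g\|^2\ge npA^2/2$ with probability tending to one. So for large $n$,
$$P\big(\|\hat f\|^2\ge npA^2/8\big)\ge3/4. \tag{7.1}$$

Choose $n=n_k>n_{k-1}$ so large that (7.1) holds, and that the corresponding $A_k$ and $p_k$ satisfy
$$A_k\ge2A_{k-1},\qquad p_k\le2^{-k}/n_{k-1},\qquad p_k\exp\big((2A_k)^{2-1/k}\big)\le2^{-k}.$$
Let $\mu_k$ be the convolution of $\mu_{k-1}$ with the law of $g_1$, and let $\mu$ be the infinite convolution.

A variable of law $\mu$ is bounded by $2A_k$, where $k$ is the index of its last nonzero summand. The third condition therefore shows that $\mu\in\mathcal L$.

Now take $f=0$, noise of law $\mu$, and $n=n_k$. With probability at least $3/4$, all summands of index greater than $k$ vanish in all coordinates. On this event the data have the same law as in (7.1). Hence the risk is at least $n_k^{1-1/k}A_k^2/16$, while the benchmark is $\sigma^2$.

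The last claim follows since $\Lambda_n^*(\mu)=O(\log n)$ for bounded laws and $\Lambda_n^*(\mu)=O(\log^2n)$ on $\mathcal L$. □

## 8 Concluding remarks

Theorem 5.1 compares one estimator with $\Lambda_n^*(\mu)$ without computing this quantity. When $I(\mu)=\infty$ we have shown that $\Lambda_n^*(\mu)=o(\log n)$, but we have not determined its order. The estimator comes from the minimax theorem, and no fast algorithm is claimed. The Haar basis enters through its disjoint blocks, and through the fact that a subsampled Haar function is again a Haar function. Whether (1.1) holds for smoother wavelets is left open.

Theorem 6.1 covers these wavelets and needs no bound on the noise. Its convergence is for each fixed law, and the proof gives no useful rate.

The use of a known bound $M$ in (1.1) has a simple explanation. Suppose that an estimator has ratio at most $\Lambda$ for a law $\mu$ and all $n$. Take a signal with iid coordinates $\pm A$, where $A^2=8\Lambda\sigma^2$. The risk is at most $nA^2/4$, so $E\|\hat f\|^2\ge nA^2/4$. The same data arise from the zero signal and the noise law $\mu*\frac12(\delta_A+\delta_{-A})$, for which the ratio is therefore of order $n$. An estimator with a bounded ratio must thus be told beyond which size a fluctuation is to count as signal. For the Haar basis, Theorem 5.1 shows that it needs to be told nothing else.
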